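\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Dt}{\mathcal{D}_t}
\newcommand{\Sd}{\widetilde{\mathcal{S}}_D}
\newcommand{\Shat}{\widehat{\widetilde{\mathcal{S}}}_D}
\newcommand{\Ht}{\widetilde{H}}

\title{A short proof of asymptotic normality for the martingale difference divergence test in the additive concurrent model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given for the null asymptotic normality of the integrated martingale difference divergence statistic of Freijeiro-Gonz\'alez, Febrero-Bande and Gonz\'alez-Manteiga, under their four moment conditions. The statistic is written exactly as a weighted sum of degenerate terms, which bounds the remainder without computing Hoeffding projections. The leading term is handled by deleting the last observation. One fourth moment formula then shows that its characteristic function nearly solves the Gaussian differential equation. No martingale limit theorem, Stein equation or product formula is needed. As a complement, a ratio-consistent variance estimator is obtained.
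\end{abstract}

\noindent\textbf{\textit{Key words---}} Degenerate $\mathcal{U}$-statistics, functional concurrent model, MDD, significance tests.

\section{Introduction}

The concurrent model $Y(t)=m(t,X(t))+\varepsilon(t)$, $t\in\Dt$, explains a response curve through the values that $p$ covariate curves $X=(X_1,\dots,X_p)$ take at the same instant. Before estimating $m$, one wants to know whether a group $D\subset\{1,\dots,p\}$ of covariates has any main effect. The null hypothesis is
\begin{equation}\label{H0}
H_0:\ \E[Y(t)|_{X_j(t)}]=\E[Y(t)]\quad\text{almost surely, for almost every } t\in\Dt \text{ and every } j\in D.
\end{equation}
\citet{FFG} test (\ref{H0}) by integrating over time the statistic of \citet{ZYS}, which is built on the martingale difference divergence (MDD) of \citet{SZ}. Their main result, Theorem 3.3, states that the integrated statistic is asymptotically standard normal.

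Their proof, adapted from \citet{ZYS}, has two stages. First, the four Hoeffding projections of a $\mathcal{U}$-statistic of order four are computed and their variances are bounded. Next, the leading term is treated as in \citet{Hall}, by checking the Lindeberg and conditional variance conditions of the martingale central limit theorem \citep{HH}. This requires the covariances between the conditional variances of all the increments. Stein's method is an alternative for the second stage; see \citet{RR} and \citet{PS}. In particular, Theorem 3.3 of \citet{DP} covers the leading term under the present conditions, by means of exchangeable pairs and a product formula for $\mathcal{U}$-statistics. These approaches give convergence rates, but rest on substantial general results.

In this paper both stages are shortened. In the first, the coefficients of $\mathcal{U}$-centering give the decomposition directly. In the second, the symmetry of the statistic lets us look only at the last observation. As a result, there is a single conditional variance to control, and one formula for sums of independent variables bounds both it and the Taylor error. The only limit theorems used are those of L\'evy and Slutsky.

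The ingredients have clear precedents. $\mathcal{U}$-centering is due to \citet{SR}, and its description as an orthogonal projection is developed by \citet{Zhang26}. Deriving a differential equation for the characteristic function is the method of \citet{Stein} and \citet{Tikh}. Deleting an observation and conditioning on a nearby variable are devices of the Stein coupling framework of \citet{CR}. Our contribution is the short argument that results from combining them, which we have not found in the literature.

Section \ref{sec:MDD} recalls the MDD estimator and rewrites it as a bilinear form. Section \ref{sec:test} states the theorem and comments on its variance estimator. Some discussion follows in Section \ref{sec:disc}. The theorem is proved in Sections \ref{app:dec} and \ref{app:clt} of the Appendix.

\section{Martingale difference divergence and its estimator}\label{sec:MDD}

For real variables $X,Y$ with finite variances and an independent copy $(X',Y')$, the MDD is given by
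\[
MDD^2(Y|_X)=-\E\big[(Y-\E[Y])(Y'-\E[Y])\,|X-X'|\big].
\]
It vanishes exactly when $\E[Y|_X]=\E[Y]$ almost surely. From a sample of size $n\geq4$, form $A_{lq}=|X_l-X_q|$ and $B_{lq}=(Y_l-Y_q)^2/2$. The $\mathcal{U}$-centered version of $A$ is
\begin{equation}\label{center}
\overline{A}_{lq}=A_{lq}-\frac{1}{n-2}\sum_{r}(A_{lr}+A_{rq})+\frac{1}{(n-1)(n-2)}\sum_{r,u}A_{ru},\qquad l\neq q,
\end{equation}
and similarly for $B$. The estimator is $MDD_n^2(Y|_X)=\frac{1}{n(n-3)}\sum_{l\neq q}\overline{A}_{lq}\overline{B}_{lq}$.

Henceforth $I,J,K$ run over the $N=\binom n2$ two-element subsets of $\{1,\dots,n\}$, and symmetric arrays with zero diagonal are viewed as vectors $(A_I)$. Reading off the coefficients in (\ref{center}) gives $\overline{A}=PA$, where
\begin{equation}\label{w}
P_{IJ}=\frac{n-3}{n-1}\,w_{IJ},\qquad
w_{IJ}=\begin{cases}1,& I=J,\\[2pt] -\frac{1}{n-2},& |I\cap J|=1,\\[2pt] \frac{2}{(n-2)(n-3)},& I\cap J=\emptyset.\end{cases}
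\end{equation}
Call an array \emph{additive} if its entries are $a_l+a_q$ for $l\neq q$. Its row sums are then $(n-2)a_l+\sum_r a_r$ and its total is $2(n-1)\sum_r a_r$, so (\ref{center}) maps it to zero. Since $A-PA$ is always additive, $P^2=P$. As $P$ is symmetric,
\begin{equation}\label{bilinear}
MDD_n^2(Y|_X)=\frac{2}{n(n-3)}A^\top PB=\frac1N\sum_{I,J}w_{IJ}A_IB_J,
\end{equation}
and this value does not change when additive arrays are added to $A$ or $B$.

\section{The significance test based on MDD}\label{sec:test}

Let $Z=(X(t),Y(t))_{t\in\Dt}$ be a jointly measurable process with finite second moments at each instant, and let $Z',Z'',Z_1,\dots,Z_n$ be independent copies. The law of $Z$, the dimension $p$ and the set $D$ may depend on $n$. The time domain is fixed and has finite measure $|\Dt|$. The symbol $dt$ may stand for any fixed finite measure, so quadrature rules and single instants are included.

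\subsection{Null distribution of the global statistic}

The statistic of \citet{FFG} is
\[
T_D=\frac{\sqrt N}{\Shat}\sum_{j\in D}\int_{\Dt}MDD_n^2(Y(t)|_{X_j(t)})\,dt,
\qquad
\Shat^{\,2}=\frac{1}{Nc_n}\sum_I\int_{\Dt}\overline{A}_I(t)^2\,\overline{B}_I(t)^2\,dt .
\]
From now on $A_{lq}(t)=\sum_{j\in D}|X_{lj}(t)-X_{qj}(t)|$ and $B_{lq}(t)=(Y_l(t)-Y_q(t))^2/2$. The factor $c_n$ is a deterministic correction with $c_n\to1$. For each $t$, put $Y^\circ(t)=Y(t)-\E[Y(t)]$ and
\begin{gather*}
U_{j,t}(x,x')=\E|x-X_j(t)|+\E|x'-X_j(t)|-|x-x'|-\E|X_j(t)-X_j'(t)|,\\
\dot U_t(Z,Z')=\sum_{j\in D}U_{j,t}(X_j(t),X_j'(t)),\qquad V_t(Z,Z')=Y^\circ(t)\,Y'^{\circ}(t),\qquad H_t=\dot U_tV_t .
\end{gather*}
The squared distance covariance is $\mathrm{dcov}(X_j(t),X_{j'}(t))^2=\E[U_{j,t}(X_j(t),X'_j(t))\,U_{j',t}(X_{j'}(t),X'_{j'}(t))]$. The integrated quantities are
\begin{gather*}
\Ht=\int_{\Dt}H_t\,dt,\qquad \widetilde G(z,z')=\E[\Ht(z,Z)\Ht(z',Z)],\qquad \Sd^2=\E[\Ht(Z,Z')^2],\\
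M_3=\E\Big[\Big(\int_{\Dt}\dot U_t(Z,Z'')V_t(Z,Z')\,dt\Big)^2\Big],\\
\Lambda=\sum_{j,j'\in D}\int_{\Dt}\Var[Y(t)]^2\,\mathrm{dcov}(X_j(t),X_{j'}(t))^2\,dt=\int_{\Dt}\E[\dot U_t^2]\,\E[V_t^2]\,dt .
\end{gather*}

A word on notation is needed. \citet{FFG} write $\widetilde{\dot U}\,\widetilde V$ for $\Ht$, and the same juxtaposition appears in their third condition. We read it throughout as the integral of the product, which gives $M_3$. Section \ref{app:ex} shows that the theorem is false if it is read throughout as a product of integrals. The kernel $\widetilde G$ is the one used in their proof.\footnote{Integrating over time last only strengthens the hypotheses. By Cauchy--Schwarz, $M_3\leq|\Dt|\int\E[\dot U_t(Z,Z'')^2V_t(Z,Z')^2]\,dt$. Likewise, if $\int\E[H_t^2]\,dt<\infty$ and $G_t(z,z')=\E[H_t(z,Z)H_t(z',Z)]$, then $0\leq\widetilde G\leq|\Dt|\int G_t\,dt$ as operators, and the Hilbert--Schmidt norm is monotone on positive operators.}

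\begin{theorem}[\citealp{FFG}, Theorem 3.3]\label{th}
Suppose that $H_0$ holds, that $0<\Sd<\infty$ and that, as $n\to\infty$,
\begin{gather}
\E[\widetilde G(Z,Z')^2]\big/\Sd^4\longrightarrow0,\tag{C1}\\
\frac{\E[\Ht(Z,Z')^4]/n+\E[\Ht(Z,Z'')^2\Ht(Z',Z'')^2]}{n\,\Sd^4}\longrightarrow0,\tag{C2}\\
M_3\big/\Sd^2=o(n),\tag{C3}\\
\Lambda\big/\Sd^2=o(n^2).\tag{C4}
\end{gather}
Then
\[
\breve T_n:=\frac{\sqrt N}{\Sd}\sum_{j\in D}\int_{\Dt}MDD_n^2(Y(t)|_{X_j(t)})\,dt\longrightarrow^d N(0,1).
\]
Consequently, $T_D\longrightarrow^d N(0,1)$ when $\Shat^{\,2}/\Sd^2\longrightarrow^p1$.
\end{theorem}

Taking $dt$ to be a unit mass at one instant gives Theorem 3.1 of \citet{FFG} as well.

\subsection{Estimation of the variance}

The convergence $\Shat^{\,2}/\Sd^2\longrightarrow^p1$ is a hypothesis, here and in the original statement. It does not follow from (C1)--(C4), as Section \ref{app:ex} shows. However, it becomes automatic if the time integral is taken before squaring. The next result records this, and it is not used in the proof of Theorem \ref{th}.

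\begin{proposition}\label{prop}
Let $\check{\mathcal S}_D^2=\frac{1}{Nc_n}\sum_I\big(\int_{\Dt}\overline{A}_I(t)\overline{B}_I(t)\,dt\big)^2$. Under $H_0$ and (C2)--(C4), $\check{\mathcal S}_D^2/\Sd^2\longrightarrow^p1$. If (C1) also holds, $T_D$ with $\check{\mathcal S}_D$ in its denominator converges in distribution to $N(0,1)$.
\end{proposition}

At a single instant the two estimators coincide, and Proposition \ref{prop} reduces to Theorem 2.2 of \citet{ZYS}. The proof is in Section \ref{app:var}.

\section{Discussion}\label{sec:disc}

A martingale proof has to follow every increment, because it reveals the observations in a fixed order. The statistic itself has no preferred order, so the last increment already determines the derivative of the characteristic function. This is where the saving comes from. The corresponding step, Lemma \ref{lem:clt}, holds for any symmetric degenerate kernel and also reproves the central limit theorem of \citet{Hall}.

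The argument relies on identically distributed curves, which is the setting of the theorem. It concerns the null distribution only. Local alternatives and the wild bootstrap, which are outside the statement of Theorem \ref{th}, are not considered.

\begin{thebibliography}{99}

\bibitem[Chen and R\"ollin(2010)]{CR} Chen, L. H. Y. and R\"ollin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

\bibitem[D\"obler and Peccati(2019)]{DP} D\"obler, C. and Peccati, G. (2019). Quantitative CLTs for symmetric $U$-statistics using contractions. \emph{Electronic Journal of Probability}, 24(5):1--43.

\bibitem[Freijeiro-Gonz\'alez et~al.(2022)]{FFG} Freijeiro-Gonz\'alez, L., Febrero-Bande, M. and Gonz\'alez-Manteiga, W. (2022). Novel specification tests for additive concurrent model formulation based on martingale difference divergence. arXiv:2208.00701. Theorem numbers refer to this version. A revised version appeared in \emph{TEST} (2023), doi:10.1007/s11749-023-00857-y.

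\bibitem[Hall(1984)]{Hall} Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis}, 14:1--16.

\bibitem[Hall and Heyde(1980)]{HH} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Privault and Serafin(2020)]{PS} Privault, N. and Serafin, G. (2020). Berry--Esseen bounds for functionals of independent random variables. arXiv:2010.04387.

\bibitem[Rinott and Rotar(1997)]{RR} Rinott, Y. and Rotar, V. (1997). On coupling constructions and rates in the CLT for dependent summands with applications to the antivoter model and weighted $U$-statistics. \emph{The Annals of Applied Probability}, 7:1080--1105.

\bibitem[Shao and Zhang(2014)]{SZ} Shao, X. and Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. \emph{Journal of the American Statistical Association}, 109:1302--1318.

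\bibitem[Stein(1972)]{Stein} Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In \emph{Proceedings of the Sixth Berkeley Symposium}, volume 2, pages 583--602.

\bibitem[Sz\'ekely and Rizzo(2014)]{SR} Sz\'ekely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. \emph{The Annals of Statistics}, 42:2382--2412.

\bibitem[Tikhomirov(1980)]{Tikh} Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications}, 25:790--809.

\bibitem[Zhang(2026)]{Zhang26} Zhang, X. (2026). U-centering as subset ANOVA: edge regression and higher-order theory. arXiv:2608.01364.

\bibitem[Zhang et~al.(2018)]{ZYS} Zhang, X., Yao, S. and Shao, X. (2018). Conditional mean and quantile dependence testing in high dimension. \emph{The Annals of Statistics}, 46:219--246.

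\end{thebibliography}

\appendix
\section{Appendix}

All time integrals are over $\Dt$, and $n$ is large enough for the quantities in the assumed conditions to be finite. For $I=\{l,q\}$ we write $\dot U_I(t)=\dot U_t(Z_l,Z_q)$ and $V_I(t)=V_t(Z_l,Z_q)$.

\subsection{Decomposition of the statistic}\label{app:dec}

Define $\eta_{IJ}=\int\dot U_I(t)V_J(t)\,dt$. By Cauchy--Schwarz, $\int\E|\dot U_IV_J|\,dt\leq(|\Dt|\Lambda)^{1/2}<\infty$, so Fubini's theorem applies. The second moment of $\eta_{IJ}$ is $\Sd^2$ if $I=J$, and $M_3$ if $|I\cap J|=1$. For disjoint pairs it is a number $M_4$, and $M_4\leq|\Dt|\Lambda$ by Cauchy--Schwarz and independence.

\begin{lemma}\label{lem:dec}
Under $H_0$, the kernel $\Ht$ is degenerate, that is, $\E[\Ht(z,Z)]=0$ for almost every $z$. Moreover,
\[
\Sd\,\breve T_n=\frac{1}{\sqrt N}\sum_{l<q}\Ht(Z_l,Z_q)+\mathcal R_n,\qquad
\E[\mathcal R_n^2]\leq\frac{12M_3}{n-2}+\frac{12M_4}{(n-2)(n-3)} .
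\]
\end{lemma}

\begin{proof}
The arrays $A(t)+\dot U(t)$ and $B(t)+V(t)$ are additive. Hence (\ref{bilinear}), summed over $j$ and integrated over $t$, gives
\[
\Sd\,\breve T_n=N^{-1/2}\sum_{I,J}w_{IJ}\,\eta_{IJ}.
\]
The terms with $I=J$ form the leading sum, and the others form $\mathcal R_n$.

Integrating out any one observation $Z_l$ with $l\in I\cup J$ turns $\eta_{IJ}$ into zero. Indeed, for almost every $t$,
\[
\E[U_{j,t}(X_j(t),x)]=0,\qquad \E[Y^\circ(t)]=0,\qquad \E[Y^\circ(t)\,U_{j,t}(X_j(t),x)]=0,
\]
the last by $H_0$. These cover the cases $l\in I\setminus J$, $l\in J\setminus I$ and $l\in I\cap J$, respectively. In particular, $\Ht$ is degenerate, and two terms $\eta_{IJ}$ with different unions $I\cup J$ are orthogonal. At most six ordered pairs $(I,J)$ share a union. Therefore, for any real coefficients,
\begin{equation}\label{orth}
\E\Big[\Big(\sum_{I,J}c_{IJ}\,\eta_{IJ}\Big)^2\Big]\leq6\sum_{I,J}c_{IJ}^2\,\E[\eta_{IJ}^2].
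\end{equation}
Each $I$ meets $2(n-2)$ other pairs and is disjoint from $\binom{n-2}{2}$. Inserting the weights (\ref{w}) in (\ref{orth}) gives the bound.
\end{proof}

\subsection{Asymptotic normality under the null}\label{app:clt}

\begin{lemma}\label{lem:clt}
Let $h$ be a symmetric degenerate kernel with $\E[h(Z,Z')^2]=1$ and $\beta=\E[h(Z,Z')^4]<\infty$. Put
\[
g(z,z')=\E[h(z,Z)h(z',Z)],\qquad \gamma=\E[g(Z,Z')^2],\qquad \kappa=\E[g(Z,Z)^2]=\E[h(Z,Z'')^2h(Z',Z'')^2].
\]
Then the characteristic function $\phi$ of $W=N^{-1/2}\sum_{l<q}h(Z_l,Z_q)$ satisfies
\[
|\phi(s)-e^{-s^2/2}|\leq\frac{s^2a+|s|^3b}{2},\qquad\text{where}\quad
a^2=2\gamma+\frac{\kappa}{n-1},\quad b^2=\frac2n\Big(\frac{\beta}{n-1}+3\kappa\Big).
\]
\end{lemma}

\begin{proof}
Separate the terms that contain $Z_n$:
\[
W=W_0+\delta\xi,\qquad \delta=\sqrt{2/n},\qquad \xi=\xi(Z_n),\qquad \xi(z)=\frac{1}{\sqrt{n-1}}\sum_{l<n}h(Z_l,z).
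\]
Here $W_0$ is measurable with respect to $\mathcal F=\sigma(Z_1,\dots,Z_{n-1})$. By degeneracy, $\E[\xi|_{\mathcal F}]=0$ and $Q=\E[\xi^2|_{\mathcal F}]$ has mean $1$.

For fixed $z$ and $z'$, the pairs $(h(Z_l,z),h(Z_l,z'))$ are independent and centered. In the expansion of $\E[\xi(z)^2\xi(z')^2]$, only the terms in which no index appears alone survive. Thus
\[
\E[\xi(z)^2\xi(z')^2]\leq\frac{\E[h(Z,z)^2h(Z,z')^2]}{n-1}+g(z,z)g(z',z')+2g(z,z')^2 .
\]
Integrate this against the law of $Z$, first with $z,z'$ independent and then with $z=z'$. The results are
\begin{equation}\label{mom}
\E[Q^2]\leq1+a^2,\qquad \delta^2\,\E[\xi^4]\leq b^2 .
\end{equation}

By symmetry, the $N$ summands of $W$ contribute equally to $\E[We^{\ii sW}]$. The part $\delta\xi$ contains $n-1=\delta^2N$ of them, so
\[
\phi'(s)=\ii\,\E[We^{\ii sW}]=\frac{\ii}{\delta}\,\E\big[e^{\ii sW_0}\,\xi\,e^{\ii s\delta\xi}\big].
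\]
Using $|e^{\ii x}-1-\ii x|\leq x^2/2$ and conditioning on $\mathcal F$, we obtain
\[
\big|\phi'(s)+s\,\E[Qe^{\ii sW_0}]\big|\leq\tfrac12s^2\delta\,\E|\xi|^3 .
\]
On the other hand,
\[
\big|\E[Qe^{\ii sW_0}]-\phi(s)\big|\leq\E|Q-1|+|s|\,\delta\,\E|\xi| .
\]
Since $\E[\xi^2]=1$, both $\E|\xi|$ and $\E|\xi|^3$ are at most $\E[\xi^4]^{1/2}$. Then (\ref{mom}) yields $|\phi'(s)+s\phi(s)|\leq|s|a+\frac32s^2b$. The claim follows from
\[
\phi(s)-e^{-s^2/2}=\int_0^se^{(u^2-s^2)/2}\,\big(\phi'(u)+u\phi(u)\big)\,du .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th}]
Take $h=\Ht/\Sd$. By Lemma \ref{lem:dec}, (C3) and (C4), $\breve T_n=W+o_p(1)$. Conditions (C1) and (C2) say that $\gamma\to0$ and $\beta/n^2+\kappa/n\to0$, so $a,b\to0$. Lemma \ref{lem:clt} and L\'evy's continuity theorem give $W\longrightarrow^dN(0,1)$. Slutsky's theorem gives the same limit for $\breve T_n$ and for $T_D=\breve T_n\,\Sd/\Shat$.
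\end{proof}

\subsection{Consistency of the modified variance estimator}\label{app:var}

\begin{proof}[Proof of Proposition \ref{prop}]
Since $\overline A=-P\dot U$ and $\overline B=-PV$,
\[
\hat\eta_I:=\int\overline A_I(t)\overline B_I(t)\,dt=\sum_{J,K}P_{IJ}P_{IK}\,\eta_{JK}.
\]
By (\ref{w}), $P_{II}=1+O(1/n)$. The sum of $P_{IJ}^2$ is $O(1/n)$ over the pairs $J$ with $|I\cap J|=1$, and $O(1/n^2)$ over those disjoint from $I$. Apply (\ref{orth}), separating the cases in which both, one or neither of $J,K$ equal $I$. For an absolute constant $C$,
\[
\E[(\hat\eta_I-\eta_{II})^2]\leq C\Big\{\frac{\Sd^2}{n^2}+\Big(\frac{M_3}{n}+\frac{M_4}{n^2}\Big)+\frac{\Sd^2+M_3+M_4}{n^2}\Big\}=o(\Sd^2).
\]
Hence $N^{-1}\sum_I(\hat\eta_I-\eta_{II})^2=o_p(\Sd^2)$.

Next, let $\beta$ and $\kappa$ correspond to $h=\Ht/\Sd$. Disjoint pairs give independent terms, so $N^{-1}\sum_I\eta_{II}^2/\Sd^2$ has mean $1$ and variance at most $(\beta+2(n-2)\kappa)/N$. This tends to zero by (C2). The triangle inequality in $\mathbb R^N$ now gives $c_n\check{\mathcal S}_D^2/\Sd^2\longrightarrow^p1$. The last assertion follows from Theorem \ref{th} and Slutsky's theorem.
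\end{proof}

\subsection{An example on the reading of the hypotheses}\label{app:ex}

Split $\Dt=[0,2)$ into eight intervals of length $1/4$, and take $D=\{1,\dots,p\}$ with $p=n$. Let $X_1,\dots,X_p,\zeta_1,\dots,\zeta_8$ be independent uniform signs. The covariates are constant in time, and $Y(t)=\zeta_k$ on the $k$-th interval. Then $H_0$ holds, $U_{j,t}(x,x')=xx'$ for $x,x'=\pm1$, and $\Ht=\frac14\langle X,X'\rangle\langle\zeta,\zeta'\rangle$. It follows that
\[
\Sd^2=M_3=p/2,\qquad \Lambda=2p,\qquad \gamma=1/(8p),\qquad \kappa=1,\qquad \beta\leq9,
\]
so (C1)--(C4) hold. They also hold for a unit mass at any single instant, where the variance is $p$.

Applying Proposition \ref{prop} at one instant of each interval gives $\Shat^{\,2}/(2p)\longrightarrow^p1$. Thus $\Shat^{\,2}/\Sd^2\longrightarrow^p4$ and $T_D\longrightarrow^dN(0,1/4)$. Therefore the ratio hypothesis cannot be dropped.

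Finally, suppose that $\widetilde{\dot U}\,\widetilde V$ were read throughout as $\int\dot U_t\,dt\int V_t\,dt$. This doubles $\Ht$ and changes $\Sd^2$ and $M_3$ to $2p$. Every hypothesis, including the ratio one, would then hold, while the limit of $T_D$ would still be $N(0,1/4)$.

\end{document}
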